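\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\parskip=\smallskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bef}{\boldsymbol f}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lo}{\underline\rho}
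\newcommand{\av}{\overline\rho}

\title[Computability of Learning with Spectral Losses]{The Limit of Computability for Regularised Kernel Learning with Nonconvex Spectral Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the semisupervised and regularised learning problem of A.~Gheondea and C.~Tilki with selfadjoint outputs in the $L^2$ space of a tracial von Neumann algebra. The kernel, the manifold regulariser, and the labels are scalar, and the loss is $\tau(\rho(y-z))$ for a nonnegative Lipschitz function $\rho$. For every computable $\rho$ of this kind we find the infimum of the additive errors with which an algorithm can evaluate the optimal value over the hyperfinite $\mathrm{II}_1$ factor, equivalently, over matrices of all sizes. It equals $\Delta(\rho)/2$, where $\Delta(\rho)$ is given by a formula on the real line and vanishes exactly when $\rho$ is convex. Any larger error is achieved by a moment relaxation. Any smaller error would decide the halting problem, already for linear kernels. If $\rho$ tends to its supremum at both ends of the line, the threshold is the uniform distance from $\rho$ to the convex functions. It is $1/2$ for the exponential least squares function and $1/4$ for the sigmoid. The number $\Delta(\rho)$ is also the supremum of the advantage that an infinite dimensional algebra can have over all matrix algebras. The lower bounds rest on the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
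\end{abstract}

\keywords{operator valued kernels, regularised learning, nonconvex loss functions, tracial von Neumann algebras, undecidability}
\subjclass[2020]{Primary 68T05; Secondary 46E22, 46L10, 68Q17}

\maketitle

\section{Introduction}

A representer theorem replaces a minimisation over a function space by a minimisation over finitely many coefficients, in the hope that the latter can be carried out. For semisupervised, manifold regularised, and multiview learning, such theorems were proved in \cite{MBM}. Gheondea and Tilki \cite{GT} localised this framework and asked how far one can go in two directions, that of infinite dimensional output spaces and that of nonconvex loss functions. For finite dimensional outputs and continuous losses bounded from below, they show that a minimiser exists in a bounded set of coefficients. Thus, for computable losses, the optimal value can be found by a search, however long. In this article we ask what can still be computed when both directions are taken at once.

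We answer this question for spectral losses. A scalar loss $\rho(y-z)$ extends to Hermitian matrices, and to selfadjoint operators in a von Neumann algebra with a tracial state $\tau$, by the formula $\tau(\rho(y-z))$. Functions of this form are used in robust estimation of matrices \cite{Minsker} and, with $\rho(t)=1-\exp(-t^2)$, as smooth substitutes for the rank \cite{MBAJ}. Outputs in operator algebras are studied in \cite{Hashimoto}. The spectral extension differs from the radial extension $\rho(\|y-z\|)$, which is the one used in the computations of \cite{GT}, and we make no claim about the latter.

We take scalar kernels, regularisers, and labels, and a nonnegative Lipschitz function $\rho$. The reduction to finitely many coefficients then holds in every dimension. To $\rho$ we associate a number $\Delta(\rho)\in[0,\infty]$. Our main result, Theorem~\ref{t:main}, shows that for computable $\rho$ the optimal value over matrices of unrestricted size can be computed with any additive error larger than $\Delta(\rho)/2$ and with no smaller error. Moreover, $\Delta(\rho)>0$ for every nonconvex $\rho$. If $\rho$ tends to its supremum at $\pm\infty$, then $\Delta(\rho)$ is the largest distance between $\rho$ and its convex envelope. For these losses no algorithm, whatever its running time, has a better worst case error than the one obtained by convexifying the loss. For the exponential least squares function there are also data whose optimal value is close to $0$ in some infinite dimensional algebra and close to $1$ in every matrix algebra.

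The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright, and Yuen \cite{JNVWY}. We use it together with the parallel repetition theorem of Dinur, Steurer, and Vidick \cite{DSV}. Undecidable approximation problems have been derived from it for constraint satisfaction \cite{CM}, for linear system games \cite{TV}, and for smooth label cover \cite{CMPT}. A quantum unique games conjecture, aimed at sharp thresholds, was proposed in \cite{MS}. Our threshold needs no conjecture. To our knowledge, no such threshold was known for a learning problem.

Several ideas come from the theory of approximation algorithms. The model for the statement is Raghavendra's theorem \cite{Raghavendra}: under the unique games conjecture, a basic semidefinite relaxation is optimal for every constraint satisfaction problem. Smooth games are due to Khot \cite{Khot}. The method of imposing their constraints as linear equations on the unknowns, and of testing the unknowns by a central limit argument, is found in \cite{FGRW}, \cite{GRSW}, and \cite{BRS}; see also \cite{MOO}. Passing from vectors to anticommuting matrices is Tsirelson's construction \cite{Tsirelson}, which is used for rounding in \cite{CMS}. What we add is a decoding argument for noncommuting unknowns that are bounded only in $L^2$, and the observation that the resulting lower bound meets Tsirelson's construction exactly, for every loss in our class.

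The article is organised as follows. In Section~\ref{s:problem} we set up the problem, state the main theorem, and prove the upper bounds. Section~\ref{s:lower} contains the lower bounds. In Section~\ref{s:special} we evaluate $\Delta(\rho)$ for classes of losses that include both nonconvex examples of \cite{GT}. The games that we need are constructed in the appendix.

\section{A Semisupervised Regularised Learning Problem with Spectral Losses}\label{s:problem}

\subsection{Spectral Loss Functions.}
Throughout, $\rho\colon\RR\to[0,\infty)$ is Lipschitz with constant $L\geq1$, and $\co\rho$ is its largest convex minorant. We call $\rho$ \emph{computable} if an algorithm approximates its values at rational points with any prescribed accuracy.

A \emph{tracial algebra} is a von Neumann algebra $\cA$ with a faithful normal tracial state $\tau$. We write $\|a\|_r=\tau(|a|^r)^{1/r}$ and identify real numbers with multiples of the identity. Examples are the algebra $M_d$ of complex $d\times d$ matrices, with the normalised trace, and the hyperfinite $\mathrm{II}_1$ factor $\cR$. The output space $\cY$ is the real Hilbert space of selfadjoint elements of $L^2(\cA,\tau)$, and the loss is
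\[
V(y,z)=\tau(\rho(y-z)),\quad y,z\in\cY.
\]
The spectral distributions of $a,b\in\cY$ have a coupling with mean square distance $\|a-b\|_2^2$, see \cite[Section I]{Connes}. Hence
\begin{equation}\label{e:lip}
|\tau(\rho(a))-\tau(\rho(b))|\leq L\|a-b\|_2.
\end{equation}

For real $\mu$ and $\sigma$, let
\[
\lo(\mu,\sigma)=\inf\{\EE\rho(\mu+\sigma Z)\mid \EE Z=0,\ \EE Z^2\leq1\},\qquad
\av(\mu,\sigma)=\frac{\rho(\mu+\sigma)+\rho(\mu-\sigma)}2,
\]
where $Z$ is a real random variable. We define
\begin{equation}\label{e:delta}
\Delta(\rho)=\sup\ \inf_{g\in\RR}\Bigl(\frac1n\sum_{i=1}^n\bigl(\av(\mu_i,g\sigma_i)-\lo(\mu_i,\sigma_i)\bigr)+\gamma(g^2-1)\Bigr),
\end{equation}
the supremum being over all $n\geq1$, $\mu_i\in\RR$, $\sigma_i\geq0$, and $\gamma\geq0$. The choice $\sigma_i=\gamma=0$ shows that $\Delta(\rho)\geq0$. A probability distribution is called \emph{rational} if it has finitely many atoms, all with rational positions and weights.

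\begin{lemma}\label{l:lo}
\emph{(a)} The function $\lo$ is $L$-Lipschitz in each variable, and $\lo(\mu,\sigma)$ decreases to $\co\rho(\mu)$ as $0\leq\sigma\to\infty$.

\emph{(b)} For $\mu\in\RR$ and $\sigma\geq0$, there are rational distributions $\nu_k$ whose means tend to $\mu$, whose standard deviations tend to $\sigma$, and such that $\int\rho\,d\nu_k\to\lo(\mu,\sigma)$.

\emph{(c)} If $\rho$ is computable then so is $\lo$.
\end{lemma}

\begin{proof}
(a) We have $\EE|Z|\leq1$. Also, $\lo(\mu,\sigma)$ is the infimum of $\int\rho\,d\nu$ over the distributions $\nu$ of mean $\mu$ and variance at most $\sigma^2$.

(b) Take a nearly optimal $Z$. With probability $\eta$, replace it by $\pm h$ with a random sign, where $h\leq\eta^{-1/2}$ is chosen so that the new variable $Z'$ has variance $1$. Then $\EE Z'=0$ and $\EE|Z-Z'|\leq\eta+\sqrt\eta$. Now approximate the distribution of $\mu+\sigma Z'$ by rational ones in the quadratic Wasserstein distance.

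(c) Given $\eta>0$, one can compute a piecewise affine function $\rho_1$, with finitely many pieces and rational coefficients, such that $|\rho(t)-\rho_1(t)|\leq\eta(1+t^2)$. Replacing $\rho$ by $\rho_1$ changes $\lo(\mu,\sigma)$ by at most $\eta(1+\mu^2+\sigma^2)$. Conditioning $\mu+\sigma Z$ on the piece to which it belongs preserves its mean and the expectation of $\rho_1$, and does not increase its variance. So one atom for each piece suffices, and the resulting infimum is computable by Tarski's decision procedure for the real field.
\end{proof}

\subsection{The Learning Problem and the Main Theorem.}
Let $k$ be a real positive semidefinite kernel on a set $X$, and let $\cH_K=\cH_k\otimes\cY$ be the reproducing kernel Hilbert space of $K=kI_\cY$. Consider distinct points $x_1,\ldots,x_N\in X$, where $N=l+u$ and $l\geq1$, real labels $y_1,\ldots,y_l$, a real positive semidefinite $N\times N$ matrix $M$, and parameters $\gamma_A>0$ and $\gamma_I\geq0$. With $\bef=(f(x_j))_{j=1}^N\in\cY^N$, the learning function of \cite{GT} is
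\begin{equation}\label{e:I}
\cI(f)=\frac1l\sum_{j=1}^l\tau\bigl(\rho(y_j-f(x_j))\bigr)+\gamma_A\|f\|_{\cH_K}^2+\gamma_I\langle\bef,M\bef\rangle .
\end{equation}
Its infimum over $\cH_K$ is denoted by $\val_\cA$. A \emph{data set} consists of $\bK=[k(x_i,x_j)]$, $M$, the labels, and the two parameters. As input to an algorithm, these are given by rational numbers or by programs that approximate them. A data set is \emph{linear} if all these numbers are rational, $u=0$, $\gamma_I=0$, and $k$ is the inner product of a Euclidean space in which the points $x_j$ have rational coordinates.

Let $\Phi=\bK^{1/2}$, with rows $\Phi_j$, and $R=\gamma_AI+\gamma_I\Phi M\Phi$. The possible vectors $\bef$ are the vectors $\Phi w$ with $w\in\cY^N$. For a given $\bef$, the least norm of $f$ is the least norm of such a $w$. So the representer theorem takes the form
\begin{equation}\label{e:normal}
\val_\cA=\inf_{w\in\cY^N}\Bigl(\frac1l\sum_{j=1}^l\tau\bigl(\rho(y_j-\Phi_jw)\bigr)+\langle Rw,w\rangle\Bigr).
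\end{equation}
Every $M_d$ embeds unitally in $\cR$, and the union of an increasing sequence of matrix subalgebras is dense in $L^2(\cR)$. By \eqref{e:lip} and \eqref{e:normal},
\begin{equation}\label{e:fin}
\val_\cR=\inf_{d\geq1}\val_{M_d}.
\end{equation}

\begin{example}
The algebra matters, although the data are scalar. Let $\rho(t)=\bigl||t|-1\bigr|$, let $k$ be the inner product of $\RR^2$, let $x_1,x_2,x_3$ be unit vectors with sum zero, let all three labels be $0$, and let $\gamma_I=0$. If $\cA=\CC$, one of the numbers $|f(x_j)|$ is the sum of the other two, hence $\val_\CC\geq1/3$. If $c_1,c_2$ are two different Pauli matrices, then $f(s,t)=sc_1+tc_2$ has zero loss, hence $\val_{M_2}\leq2\gamma_A$.
\end{example}

We say that an algorithm \emph{has error $e$} if, on every data set, it halts and returns a rational number within $e$ of $\val_\cR$.

\begin{theorem}\label{t:main}
Let $\rho$ be nonnegative and Lipschitz, and let $\Delta=\Delta(\rho)$.
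\begin{itemize}
\item[\emph{(a)}] If $\rho$ is computable and $e>\Delta/2$, there is an algorithm with error $e$.
\item[\emph{(b)}] If $e<\Delta/2$, there is no algorithm with error $e$, even if only linear data sets are considered.
\item[\emph{(c)}] The supremum of $\val_\cR-\val_\cA$, over all data sets and all tracial algebras $\cA$, equals $\Delta$. The same is true if only linear data sets are considered.
\item[\emph{(d)}] The size $d=2^{l+u}$ always satisfies $\val_{M_d}\leq\val_\cR+\Delta$. If $\rho$ is computable and $0\leq\kappa<\Delta$, no algorithm finds, for every linear data set, a size $d$ with $\val_{M_d}\leq\val_\cR+\kappa$.
\end{itemize}
\end{theorem}

The proof is completed in Subsection~\ref{ss:proof}.

\subsection{A Moment Relaxation.}
For $v\in\RR^N$ and a real $N\times N$ matrix $H$, put
\[
\mu_j=y_j-\Phi_jv,\qquad\sigma_j=|\Phi_jH|,\qquad\gamma=\tr(RHH^T),
\]
and define
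\begin{equation}\label{e:rel}
\rel=\inf_{v,H}\Bigl(\frac1l\sum_{j=1}^l\lo(\mu_j,\sigma_j)+\langle Rv,v\rangle+\gamma\Bigr).
\end{equation}

\begin{proposition}\label{p:upper}
For every data set and every tracial algebra $\cA$ we have
\[
\rel\leq\val_\cA\qquad\text{and}\qquad\val_{M_{2^N}}\leq\rel+\Delta(\rho).
\]
If $\rho$ is computable, then $\rel$ can be computed with any prescribed accuracy.
\end{proposition}

\begin{proof}
Given $w\in\cY^N$, let $v_i=\tau(w_i)$ and choose $H$ such that $HH^T$ is the Gram matrix of the vectors $w_i-v_i$. The spectral distribution of $y_j-\Phi_jw$ has mean $\mu_j$ and variance $\sigma_j^2$, and $\langle Rw,w\rangle=\langle Rv,v\rangle+\gamma$. The first inequality follows from \eqref{e:normal}.

Conversely, let $v$ and $H$ be given. Take anticommuting selfadjoint unitaries $c_1,\ldots,c_N\in M_{2^N}$ of trace zero and, for $g\in\RR$, let
\[
w_i=v_i+g\sum_{k=1}^NH_{ik}c_k .
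\]
For $h\in\RR^N$, the matrix $\sum_kh_kc_k$ has square $|h|^2$ and trace zero. Hence $y_j-\Phi_jw$ has the eigenvalues $\mu_j\pm g\sigma_j$ with equal multiplicities, and
\[
\val_{M_{2^N}}\leq\langle Rv,v\rangle+\inf_{g}\Bigl(\frac1l\sum_{j=1}^l\av(\mu_j,g\sigma_j)+\gamma g^2\Bigr).
\]
By \eqref{e:delta}, the right hand side exceeds the expression in \eqref{e:rel} by at most $\Delta(\rho)$.

Finally, since $R\geq\gamma_AI$, the infimum in \eqref{e:rel} may be restricted to a ball with a computable radius. By Lemma~\ref{l:lo}, the function to be minimised is computable and has a computable Lipschitz bound on this ball. A search on a fine grid gives $\rel$.
\end{proof}

\section{Undecidability below the Threshold}\label{s:lower}

\subsection{Preliminary Results on Projection Games.}
In a finite \emph{game}, two players receive questions $p$ and $q$, drawn from a joint distribution with rational weights. They return answers $a\in A_p$ and $b\in B_q$, which are accepted or rejected by a given rule. A \emph{strategy} consists of a unit vector $\psi$ in the tensor product of two finite dimensional Hilbert spaces, and of positive operators $E^p_a$ and $F^q_b$ on the two factors, with $\sum_aE^p_a=1$ and $\sum_bF_b^q=1$. The answers $(a,b)$ have probability $\langle(E^p_a\otimes F^q_b)\psi,\psi\rangle$. The \emph{entangled value} is the supremum of the probability of acceptance. We only consider questions, and pairs of questions, of positive probability.

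In a \emph{projection game}, the rule is $b=\pi_{pq}(a)$ for given maps $\pi_{pq}\colon A_p\to B_q$. The game is \emph{$\delta$-smooth} if there is an integer $D$ such that all fibres of these maps have at most $D$ elements and
\[
\PP\bigl(\pi_{pq}(a)=\pi_{pq}(a')\bigm|p\bigr)\leq\delta/D\quad\text{for all $p$ and all $a\neq a'$ in $A_p$}.
\]
To a projection game we associate the following linear system in the unknowns $m^p_a$ and $m^q_b$:
\begin{equation}\label{e:system}
\sum_{a\in A_p}m^p_a=1,\qquad m^q_b=\sum_{a\in\pi_{pq}^{-1}(b)}m^p_a .
\end{equation}
We use the letters $p$ and $q$ to distinguish the two disjoint families of unknowns.

The next proposition is derived from \cite{JNVWY} and \cite{DSV} by standard methods. A closely related statement is proved in \cite{CMPT}. Since we need this precise form, we give a proof in Appendix~\ref{a:games}.

\begin{proposition}\label{p:games}
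For every rational $\delta>0$ there is an algorithm that assigns to each Turing machine a $\delta$-smooth projection game with the following properties.
\begin{itemize}
\item[\emph{(g1)}] The system \eqref{e:system} has a real solution.
\item[\emph{(g2)}] If the machine halts, \eqref{e:system} has a solution by projections in some $M_d$.
\item[\emph{(g3)}] If the machine does not halt, the entangled value is at most $\delta$.
\end{itemize}
In addition, there is a machine that does not halt and for which \eqref{e:system} has a solution by projections in some tracial algebra.
\end{proposition}

\subsection{Two Estimates for Matrix Solutions.}
Let $m$ be a solution of \eqref{e:system} by Hermitian matrices in $M_d$, and fix $C\geq1$. We put
\[
S_p=\sum_a(m^p_a)^2,\qquad S_q=\sum_b(m^q_b)^2,\qquad n^p_a=P_pm^p_aP_p,
\]
where $P_p$ is the spectral projection of $S_p$ for the interval $[0,C]$. Then
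\begin{equation}\label{e:cut}
\sum_a(n^p_a)^2\leq P_pS_pP_p\leq C,\qquad\tau(1-P_p)\leq\tau(S_p)/C.
\end{equation}
The quantity that detects solutions resembling projections is
\[
\beta=\EE\sum_a\tau\bigl((n^p_a)^4\bigr)\leq C^2 .
\]
The first lemma shows that it is small whenever the game cannot be won.

\begin{lemma}\label{l:decode}
Assume that the game is $\delta$-smooth and has entangled value at most $\delta$. If $B\geq C$ and $\EE\tau(S_q)\leq B$, then $\beta^3\leq256\,C^4B^2\delta$.
\end{lemma}

\begin{proof}
If $\beta\leq4C^2\delta$, the assertion follows from $\beta\leq C^2$. So we assume that $\beta>4C^2\delta$. We write $n_a$ for $n^p_a$ and $\pi$ for $\pi_{pq}$, and we write $a\sim a'$ if $a\neq a'$ and $\pi(a)=\pi(a')$. Since $n_a=P_pn_aP_p$, the system \eqref{e:system} gives
\[
\EE\sum_a\tau(n_a^3m^q_{\pi(a)})=\beta+\EE\sum_{a\sim a'}\tau(n_a^3n_{a'}).
\]
We have $|\tau(n_a^3n_{a'})|^2\leq\tau(n_a^4)\,\tau(n_a^2n_{a'}^2)$. By the Schwarz inequality, smoothness, and \eqref{e:cut}, the modulus of the last expectation is at most
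\[
(D\beta)^{1/2}\Bigl(\frac\delta D\,\EE\sum_{a,a'}\tau(n_a^2n_{a'}^2)\Bigr)^{1/2}\leq C\sqrt{\delta\beta}\leq\beta/2.
\]
Consequently,
\begin{equation}\label{e:half}
\EE\sum_a\tau(n_a^3m^q_{\pi(a)})\geq\beta/2.
\end{equation}

Let $z_b=\sum_{\pi(a)=b}n_a^3$. If $r$ is the row and $\Lambda$ is the block diagonal matrix with entries $n_a$, $a\in\pi^{-1}(b)$, then $z_b=r\Lambda r^*$. Here $\|r\|^2\leq C$ and $\|\Lambda\|^2\leq C$, by \eqref{e:cut}. Hence $z_b^2\leq C^2rr^*$, and summation gives $\sum_bz_b^2\leq C^3$.

Let $C'=16C^3B^2/\beta^2$, and let $Q_q$ be the spectral projection of $S_q$ for $[0,C']$. Then $\tau(1-Q_q)\leq\tau(S_q)/C'$, and so
\[
\EE\Bigl|\sum_b\tau\bigl(z_bm^q_b(1-Q_q)\bigr)\Bigr|
\leq\EE\bigl(C^3\tau(1-Q_q)\,\tau(S_q)\bigr)^{1/2}\leq\frac{C^{3/2}B}{\sqrt{C'}}=\frac\beta4.
\]
Together with \eqref{e:half} and the Schwarz inequality, this yields
\[
\frac\beta4\leq\Bigl|\EE\sum_a\tau\bigl(n_a^2\cdot m^q_{\pi(a)}Q_qn_a\bigr)\Bigr|
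\leq\beta^{1/2}\Bigl(\EE\sum_a\tau\bigl(n_a^2\,Q_q(m^q_{\pi(a)})^2Q_q\bigr)\Bigr)^{1/2}.
\]

The positive matrices $E^p_a=(n_a^p)^2/C$ depend only on $p$ and $a$, and their sum over $a$ is at most $1$. The same holds for $F^q_b=Q_q(m^q_b)^2Q_q/C'$, with $q$ and $b$. In each family, add the missing part of the identity to one member. Let the players use these matrices, transposed for the second player, on a maximally entangled vector. They are accepted with probability at least $\EE\sum_a\tau(E^p_aF^q_{\pi(a)})\geq\beta/(16CC')$. This is at most $\delta$, which is the assertion.
\end{proof}

The second lemma is a version of Lindeberg's replacement argument.

\begin{lemma}\label{l:lind}
Let $\varphi\in C_c^\infty(\RR)$ be real valued, and let $\nu$ be a rational distribution with mean $\mu$ and standard deviation $\sigma$. Fix $p$. Let $\xi_a$, $a\in A_p$, be independent with distribution $\nu$, and let $G_p=\sum_a\varepsilon_an^p_a$, with independent uniform signs $\varepsilon_a$. Then
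\[
\Bigl|\EE\tau\Bigl(\varphi\Bigl(\sum_a\xi_am^p_a\Bigr)\Bigr)-\EE\tau\bigl(\varphi(\mu+\sigma G_p)\bigr)\Bigr|
\leq c\,\frac{\tau(S_p)}{\sqrt C}+c\Bigl(C\sum_a\tau\bigl((n^p_a)^4\bigr)\Bigr)^{1/2},
\]
where $c$ depends only on $\varphi$ and $\nu$.
\end{lemma}

\begin{proof}
Write $\varphi(t)=\int e^{\mathrm i\omega t}\chi(\omega)\,d\omega$, and let $c_r=\int|\omega|^r|\chi(\omega)|\,d\omega$. Let $h$ and $n$ be Hermitian. By Duhamel's formula, the $r$-th derivative of $t\mapsto e^{\mathrm i\omega(h+tn)}$ is $(\mathrm i\omega)^r$ times an average of products $U_0nU_1\cdots nU_r$ with unitary $U_j$. H\"older's inequality gives
\begin{equation}\label{e:duh}
\Bigl|\frac{d^r}{dt^r}\tau(\varphi(h+tn))\Bigr|\leq c_r\|n\|_r^r,\quad r\geq1.
\end{equation}

By \eqref{e:system}, $\sum_a\xi_am^p_a=\mu+Z$, where $Z=\sum_a(\xi_a-\mu)m^p_a$ and $\EE\|Z\|_2^2=\sigma^2\tau(S_p)$. Using \eqref{e:cut}, we get
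\[
\EE\|Z-P_pZP_p\|_1\leq2\tau(1-P_p)^{1/2}\,\EE\|Z\|_2\leq2\sigma\tau(S_p)/\sqrt C.
\]
By \eqref{e:duh} with $r=1$, replacing $Z$ by $P_pZP_p=\sum_a(\xi_a-\mu)n^p_a$ causes an error bounded by the first term in the statement.

Next, replace the variables $\xi_a-\mu$ by $\sigma\varepsilon_a$, one at a time. Their first two moments agree. By Taylor's formula and \eqref{e:duh} with $r=3$, the total error is at most
\[
\frac{c_3}6\Bigl(\int|t-\mu|^3\,d\nu(t)+\sigma^3\Bigr)\sum_a\|n^p_a\|_3^3 .
\]
Finally, $\sum_a\|n^p_a\|_3^3\leq(C\sum_a\tau((n^p_a)^4))^{1/2}$, by the Schwarz inequality and \eqref{e:cut}.
\end{proof}

\subsection{From Games to Data Sets.}\label{ss:proof}
Fix $0<\kappa<\Delta(\rho)$, and choose parameters for which the infimum in \eqref{e:delta} exceeds $\kappa$. After a small increase, $\gamma$ is positive and rational. For $\gamma>0$ the number
\[
\theta_1=\inf_{g\in\RR}\Bigl(\frac1n\sum_{i=1}^n\av(\mu_i,g\sigma_i)+\gamma g^2\Bigr)
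\]
depends continuously on the $\mu_i$ and $\sigma_i$, because the infimum can be restricted locally to a fixed bounded interval. By Lemma~\ref{l:lo}(b), we may therefore assume that $\mu_i$ and $\sigma_i$ are the mean and the standard deviation of a rational distribution $\nu_i$ and that, for some rational $\epsilon>0$,
\begin{equation}\label{e:gap}
\theta_1>\theta_0+\kappa+8\epsilon,\quad\text{where }\ \theta_0=\frac1n\sum_{i=1}^n\int\rho\,d\nu_i+\gamma .
\end{equation}
All these objects are fixed from now on. They do not depend on the game.

Given a projection game, draw the questions $(p,q)$, then an independent uniform index $i\in\{1,\ldots,n\}$, and then independent variables $\xi_a$, $a\in A_p$, with distribution $\nu_i$. For a solution $m$ of \eqref{e:system} with entries in $\cY$, let
\begin{equation}\label{e:J}
J(m)=\EE\tau\Bigl(\rho\Bigl(\sum_a\xi_am^p_a\Bigr)\Bigr)+\gamma\,\EE\sum_a\|m^p_a\|_2^2+\epsilon\,\EE\sum_b\|m^q_b\|_2^2 .
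\end{equation}

\begin{lemma}\label{l:test}
\emph{(a)} If the entries of $m$ are projections in a tracial algebra, then $J(m)=\theta_0+\epsilon$.

\emph{(b)} There is a rational $\delta>0$ with the following property. For every $\delta$-smooth projection game of entangled value at most $\delta$, every $d$, and every solution $m$ by Hermitian matrices in $M_d$, we have $J(m)\geq\theta_1-4\epsilon$.
\end{lemma}

\begin{proof}
(a) Projections with sum $1$ are mutually orthogonal. Hence $\rho(\sum_a\xi_am^p_a)=\sum_a\rho(\xi_a)m^p_a$, and both sums of squared norms in \eqref{e:J} equal $1$.

(b) We may assume that $J(m)\leq\theta_1$. Then $\EE\tau(S_p)\leq\theta_1/\gamma$ and $\EE\tau(S_q)\leq\theta_1/\epsilon$. Choose $\varphi\in C_c^\infty(\RR)$ such that $0\leq\varphi\leq\rho+\epsilon$ everywhere, and $\varphi\geq\rho-\epsilon$ at all points $\mu_i\pm g\sigma_i$ with $\gamma g^2\leq\theta_1$. Then
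\[
\frac1n\sum_{i=1}^n\frac{\varphi(\mu_i+\sigma_ig)+\varphi(\mu_i-\sigma_ig)}2+\gamma g^2\geq\theta_1-\epsilon,\quad g\in\RR.
\]
We apply this inequality to the Hermitian matrix $G_p$ by functional calculus. The distribution of $G_p$ is symmetric and does not depend on $i$. Moreover, its mean square norm is $\sum_a\tau((n^p_a)^2)\leq\tau(S_p)$. It follows that
\[
\EE\tau\bigl(\varphi(\mu_i+\sigma_iG_p)\bigr)+\gamma\,\EE\tau(S_p)\geq\theta_1-\epsilon .
\]
Let $c$ be the largest of the constants in Lemma~\ref{l:lind} for $\nu_1,\ldots,\nu_n$. Since $\rho\geq\varphi-\epsilon$, that lemma and Jensen's inequality give
\[
J(m)\geq\theta_1-2\epsilon-\frac{c\,\theta_1}{\gamma\sqrt C}-c\sqrt{C\beta}.
\]
First choose $C$ so that $c\theta_1/(\gamma\sqrt C)\leq\epsilon$. Then apply Lemma~\ref{l:decode} with $B=\max\{C,\theta_1/\epsilon\}$, and choose $\delta$ so that $c\sqrt{C\beta}\leq\epsilon$. Neither choice depends on the game or on $d$.
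\end{proof}

It remains to recognise $J$ as a learning function.

\begin{lemma}\label{l:data}
From a projection game for which \eqref{e:system} has a real solution, one can compute a rational number $\lambda$ and a linear data set with an invertible matrix $\bK$ such that, for every tracial algebra $\cA$,
\[
\bigl|\val_\cA+\lambda-\inf J\bigr|\leq\epsilon,
\]
where the infimum is over the solutions of \eqref{e:system} with entries in $\cY$.
\end{lemma}

\begin{proof}
On real families $m$, the last two terms of \eqref{e:J} define a positive definite diagonal form $\|m\|_*^2$ with rational coefficients. Let $m^\circ$ be the real solution of \eqref{e:system} with the least norm, and let $\lambda=\|m^\circ\|_*^2$. Let $\cS$ be the space of real solutions of the associated homogeneous system. Then $m^\circ$ is rational and orthogonal to $\cS$. The solutions with entries in $\cY$ are the families $m=m^\circ+m'$ with $m'\in\cS\otimes\cY$, and $\|m\|_*^2=\lambda+\|m'\|_*^2$.

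Every positive rational number is a sum of squares of rational numbers. So we can compute a rational linear isometry $\iota$ from the space of real families, with the norm $\|\cdot\|_*$, into a Euclidean space $X$.

Each outcome of $(p,i,\xi)$ defines the functional $\ell(m)=\sum_a\xi_am^p_a$. Let $s\in\cS$ be the rational vector that represents $\ell$ on $\cS$. To this outcome we assign the input point $x=-\iota(s)$ and the label $y=\ell(m^\circ)$. We list these pairs with multiplicities proportional to the probabilities of the outcomes, and take $\gamma_A=1$.

For the inner product kernel, the functions in $\cH_K$ are $f(x)=\langle w,x\rangle$ with $w\in X\otimes\cY$, and $\|f\|=\|w\|$. Projecting $w$ onto $\iota(\cS)\otimes\cY$ preserves the values at the input points and does not increase the norm. If $w=(\iota\otimes I)m'$, then $y-f(x)=\ell(m^\circ+m')$, hence $\cI(f)=J(m^\circ+m')-\lambda$. So $\val_\cA=\inf J-\lambda$ for this list.

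The list may contain repeated points. We replace its $j$-th point by $(x_j,\eta e_j)\in X\oplus\RR^l$, where $e_1,\ldots,e_l$ is the standard basis and $\eta>0$ is rational. The points are now linearly independent, and each value $f(x_j)$ changes by at most $\eta\|f\|$. Only functions with $\|f\|^2\leq\cI(0)\leq\rho(0)+L\max_j|y_j|$ matter for the infimum. By \eqref{e:lip}, we can compute $\eta$ such that $\val_\cA$ changes by at most $\epsilon$, for all $\cA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:upper} and \eqref{e:fin},
\[
\rel\leq\val_\cR\leq\val_{M_{2^N}}\leq\rel+\Delta,\qquad\rel\leq\val_\cA .
\]
This proves the inequality $\val_\cR-\val_\cA\leq\Delta$ in (c) and the first assertion of (d). It also proves (a): return a sufficiently good approximation of $\rel+\Delta/2$, using a fixed rational approximation of $\Delta$. Taking $\cA=\cR$ shows that the supremum in (c) is nonnegative, so nothing more is needed if $\Delta=0$.

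Let $0<\kappa<\Delta$, and keep the objects in \eqref{e:gap}. Take $\delta$ from Lemma~\ref{l:test} and fix a rational $\theta\in[\theta_0+2\epsilon,\theta_0+3\epsilon]$. To a Turing machine we assign the game of Proposition~\ref{p:games}, and then the number $\lambda$ and the data set of Lemma~\ref{l:data}. This is an algorithm, in which finitely many rational constants depending on $\rho$ and $\kappa$ are fixed in advance. By Lemma~\ref{l:test}(a),
\begin{equation}\label{e:yes}
\val_\cA\leq\theta-\lambda\quad\text{if \eqref{e:system} has a solution by projections in $\cA$}.
\end{equation}
By (g2) and \eqref{e:fin}, $\val_\cR\leq\theta-\lambda$ if the machine halts. By (g3), Lemma~\ref{l:test}(b), \eqref{e:fin}, and \eqref{e:gap},
\begin{equation}\label{e:no}
\val_\cR\geq\theta_1-5\epsilon-\lambda>\theta-\lambda+\kappa\quad\text{if the machine does not halt}.
\end{equation}
An algorithm with error $e<\Delta/2$ would thus decide the halting problem, on choosing $\kappa>2e$. This proves (b).

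For the machine in the last assertion of Proposition~\ref{p:games}, both \eqref{e:yes} and \eqref{e:no} apply. So $\val_\cR-\val_\cA>\kappa$ for a suitable $\cA$, which completes the proof of (c).

Finally, if $\rho$ is computable, then $\val_{M_d}$ can be computed for each given $d$, by a grid search in \eqref{e:normal}. A size $d$ as in the second assertion of (d) would place $\val_\cR$ in a computable interval of length $\kappa<\Delta$, contrary to (b).
\end{proof}

\begin{remark}
The lower bounds also hold for the Gaussian kernel on $\RR$, if general positive semidefinite matrices $M$ are allowed. Let $\Gamma$ be the Gram matrix of the data set in Lemma~\ref{l:data}. As a function of $\bef$, its penalty is $\langle\Gamma^{-1}\bef,\bef\rangle$. Keep the labels, and use the points $1,\ldots,l$, with the invertible Gaussian Gram matrix $\bK$. Take $M=\Gamma^{-1}$, $\gamma_I=1$, and $\gamma_A$ so small that $\gamma_A\bK^{-1}\leq\eta\Gamma^{-1}$. Then $\val_\cA$ is multiplied by a number in $[1,1+\eta]$, and $\eta$ can be chosen to make the change as small as required. This matrix $M$ is in general not a graph Laplacian.
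\end{remark}

\begin{remark}
The input points of Lemma~\ref{l:data} can be scaled into the unit ball, at the price of decreasing $\gamma_A$. Theorem~\ref{t:main} makes no assertion about the restricted problem in which the kernel is bounded and $\gamma_A$ is fixed. Its lower bounds obviously persist if operator valued kernels and labels are admitted. Its upper bounds are proved only for scalar ones.
\end{remark}

\section{The Threshold for Special Loss Functions}\label{s:special}

\subsection{General Nonconvex Loss Functions.}
Taking $g=0$ in \eqref{e:delta} and using Lemma~\ref{l:lo}(a), we get
\begin{equation}\label{e:env}
\Delta(\rho)\leq\sup(\rho-\co\rho).
\end{equation}

\begin{theorem}\label{t:convex}
A nonnegative Lipschitz function $\rho$ satisfies $\Delta(\rho)=0$ if and only if it is convex. In particular, for computable $\rho$, algorithms with arbitrarily small error exist if and only if $\rho$ is convex.
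\end{theorem}

\begin{proof}
One implication follows from \eqref{e:env}. Assume that $\rho$ is not convex. For all small $\lambda>0$, the function $\rho(t)+\lambda t^2$ is nonconvex and superlinear. At a point where it exceeds its convex envelope, a supporting line of the envelope touches its graph on both sides. So, for some $b$, the function $\rho(t)+\lambda t^2-bt$ has at least two minimisers.

Only countably many pairs $(b,\lambda)$ give three or more minimisers. Indeed, each minimiser $t$ gives a subgradient $(t,-t^2)$, at $(b,\lambda)$, of the convex function $\max_t(bt-\lambda t^2-\rho(t))$. Three such subgradients span a nondegenerate triangle, and subdifferentials at distinct points have disjoint interiors. We can therefore choose $\lambda>0$, $b$, and $b'$ such that
\[
W(t)=\rho(t)+\lambda t^2-bt-b'
\]
is nonnegative and has exactly two zeros, $t_0$ and $t_1$.

Let $\nu$ give weight $2/3$ to $t_0$ and weight $1/3$ to $t_1$. Let $\mu$ and $\sigma$ be its mean and its standard deviation. In \eqref{e:delta}, take $n=1$ and $\gamma=\lambda\sigma^2$. Since $\lo(\mu,\sigma)\leq\int\rho\,d\nu=b\mu+b'-\lambda(\mu^2+\sigma^2)$, we have
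\[
\av(\mu,g\sigma)-\lo(\mu,\sigma)+\gamma(g^2-1)\geq\tfrac12\bigl(W(\mu+g\sigma)+W(\mu-g\sigma)\bigr).
\]
The right hand side never vanishes, because $\mu$ differs from $t_0$, $t_1$, and $(t_0+t_1)/2$. It is continuous and tends to infinity with $|g|$, so its infimum is positive. The last assertion follows from Theorem~\ref{t:main}.
\end{proof}

\subsection{The Exponential Least Squares Loss Function.}
For the usual losses of robust regression, \eqref{e:env} is an equality.

\begin{theorem}\label{t:robust}
Let $\rho$ be nonnegative and Lipschitz, and assume that $\rho(t)\to\sup\rho\in[0,\infty]$ as $|t|\to\infty$. Then
\[
\frac{\Delta(\rho)}2=\frac12\sup(\rho-\co\rho)=\inf\{\sup|\rho-h|\mid h\colon\RR\to\RR\text{ convex}\}.
\]
\end{theorem}

\begin{proof}
Fix $\mu\in\RR$ and $0<\eta<1$. There is $T>L$ such that $\av(\mu,s)\geq\rho(\mu)-\eta$ whenever $|s|\leq1/T'$ or $|s|\geq T$, where $T'=L/\eta$. By Lemma~\ref{l:lo}(a), there is $\sigma_0>0$ with $\lo(\mu,\sigma)\leq\co\rho(\mu)+\eta$ for all $\sigma\geq\sigma_0$. In \eqref{e:delta}, take
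\[
\gamma=0,\qquad\mu_i=\mu,\qquad\sigma_i=\sigma_0(TT')^i.
\]
For each $g$, at most one of the numbers $|g|\sigma_i$ lies strictly between $1/T'$ and $T$. Since $\rho\geq0$, it follows that
\[
\Delta(\rho)\geq(1-1/n)\rho(\mu)-\co\rho(\mu)-2\eta .
\]
Letting $n\to\infty$ and $\eta\to0$, and using \eqref{e:env}, we obtain the first equality.

If $h$ is convex and $|\rho-h|\leq e$, then $h-e\leq\co\rho$, hence $\rho-\co\rho\leq2e$. Conversely, if $\Delta(\rho)$ is finite, the convex function $\co\rho+\Delta(\rho)/2$ is within $\Delta(\rho)/2$ of $\rho$.
\end{proof}

\begin{corollary}
Let $\rho(t)=1-\exp(-t^2)$. The algorithm that always returns $1/2$ has error $1/2$, and no algorithm has a smaller error. For every $\eta>0$, there are a linear data set and a tracial algebra $\cA$ such that
\[
\val_\cA<\eta\qquad\text{and}\qquad\val_{M_d}>1-\eta\quad\text{for all }d\geq1.
\]
\end{corollary}

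\begin{proof}
We have $\co\rho=0$, hence $\Delta(\rho)=1$. All optimal values lie in $[0,1]$, because $\cI(0)\leq1$. Now apply Theorem~\ref{t:main}(b), Theorem~\ref{t:main}(c), and \eqref{e:fin}.
\end{proof}

For the Cauchy loss $\rho(t)=\log(1+t^2)$, Theorem~\ref{t:robust} gives $\Delta(\rho)=\infty$. In this case no algorithm has a finite error.

\subsection{The Sigmoid Loss Function.}
For bounded monotone losses that are not constant, the moment relaxation does strictly better than the convex envelope.

\begin{theorem}
If $\rho$ is nonnegative, Lipschitz, bounded, and monotone, then $\Delta(\rho)=(\sup\rho-\inf\rho)/2$. In particular, for the sigmoid $\rho(t)=1/(1+e^{-t})$, every error larger than $1/4$ can be achieved and no error smaller than $1/4$ can.
\end{theorem}

\begin{proof}
The number $\Delta(\rho)$ is positively homogeneous in $\rho$, and does not change under reflection or addition of a constant. So we may assume that $\rho$ increases from $0$ to $1$. Then $\co\rho=0$ and $\av(\mu,g\sigma)\geq\rho(\mu)/2$ for all $g$. Taking $n=1$ and $\gamma=0$ in \eqref{e:delta}, and letting first $\sigma$ and then $\mu$ tend to infinity, we get $\Delta(\rho)\geq1/2$.

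For the converse we take $g=1$. It suffices to show that
\[
\av(\mu,\sigma)-\EE\rho(\mu+\sigma Z)\leq1/2
\]
whenever $\sigma>0$, $\EE Z=0$, and $\EE Z^2\leq1$. The left hand side is linear in $\rho$, and $\rho$ is an average of indicator functions of intervals $[s,\infty)$. So it is enough to consider one such function. If $s>\mu-\sigma$, the first term is at most $1/2$. If $s\leq\mu-\sigma$, the expectation is at least $\PP(Z\geq-1)$, which is at least $1/2$ by Cantelli's inequality.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{p:games}}\label{a:games}

We use the following two results.

\begin{theorem}[{\cite[Section 12]{JNVWY}}]\label{t:mip}
There is an algorithm that assigns to each Turing machine a finite game, with questions $(x,y)$ and answers in a set $A$, such that the following hold.
\begin{itemize}
\item[\emph{(a)}] If the machine halts, there are projections $P^{1,x}_a$ and $P^{2,y}_b$ in some $M_d$, with $\sum_aP^{1,x}_a=\sum_bP^{2,y}_b=1$. For each pair $(x,y)$ of positive probability, $P^{1,x}_a$ commutes with $P^{2,y}_b$, and their product is zero if $(a,b)$ is rejected.
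\item[\emph{(b)}] If the machine does not halt, the entangled value is at most $1/2$.
\end{itemize}
\end{theorem}

The projections in (a) are those of the projective, consistent, and commuting strategy of value one in \cite{JNVWY}, restricted to the support of the reduced state.

\begin{theorem}[\cite{DSV}]\label{t:dsv}
There are absolute constants $c,c'>0$ with the following property. If a projection game has entangled value $\omega$, then its $k$-fold parallel repetition has entangled value at most $(1-c(1-\omega)^{c'})^{k/2}$.
\end{theorem}

\emph{Step 1. A projection game.} We start with the game of Theorem~\ref{t:mip}. The first player now receives the pair $e=(x,y)$ and answers with an element of the set $A_e$ of accepted pairs $(a,b)$. The second player receives $(1,x)$ or $(2,y)$, with equal probabilities, and must answer with the corresponding component. If some $A_e$ is empty, the machine does not halt and the system \eqref{e:system} for the game of Step~2 is inconsistent. That case is dealt with in Step~4.

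Assume that the machine does not halt. We show that the new game has entangled value at most $1-1/500$. Consider a strategy $(\psi,E,F)$ that fails with probability $\eta$. By Naimark's theorem, we may assume that it consists of projections. We regard them all as operators on the tensor product. Let $E^{e,1}_a$ and $E^{e,2}_b$ be the two marginals of $E^e_{ab}$. Each of the two tests fails with probability at most $2\eta$, so
\begin{equation}\label{e:close}
\EE\sum_a\|(E^{e,1}_a-F^{1,x}_a)\psi\|^2\leq4\eta,\qquad
\EE\sum_b\|(E^{e,2}_b-F^{2,y}_b)\psi\|^2\leq4\eta.
\end{equation}
Let $e'=(x,y')$ be a copy of $e$ that is conditionally independent of it, given $x$. Consider the four families of vectors
\[
E^{e,1}_aE^{e,2}_b\psi,\qquad E^{e,1}_aF^{2,y}_b\psi=F^{2,y}_bE^{e,1}_a\psi,\qquad F^{2,y}_bF^{1,x}_a\psi,\qquad F^{2,y}_bE^{e',1}_a\psi,
\]
with the norm $(\EE\sum_{(a,b)\in A_e}\|\cdot\|^2)^{1/2}$. The first family has norm $1$. By \eqref{e:close}, consecutive families are at distance at most $2\sqrt\eta$. The squared norm of the last one is the probability of acceptance in the original game, when the first player draws $y'$ and measures $E^{e',1}$, and the second measures $F^{2,y}$. Hence $1-6\sqrt\eta\leq2^{-1/2}$, which gives $\eta>1/500$.

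\emph{Step 2. Repetition and smoothing.} By Theorem~\ref{t:dsv}, there is $k$, depending only on $\delta$, such that the $k$-fold repetition of the game in Step~1 has entangled value at most $\delta$ whenever the machine does not halt. Let $D=|A|^k$, and choose an integer $r\geq\max\{k,kD/\delta\}$.

The first player receives $r$ independent pairs $p=(e_1,\ldots,e_r)$, and $A_p=\prod_iA_{e_i}$. A subset $T\subseteq\{1,\ldots,r\}$ with $k$ elements is chosen uniformly. The question $q$ consists of $T$, the pairs $e_i$ for $i\notin T$, and, for each $i\in T$, one tagged component of $e_i$, chosen independently as in Step~1. The map $\pi_{pq}$ keeps the answers outside $T$, and keeps the selected components of the answers in $T$.

Its fibres have at most $D$ elements. Two answers that differ in the coordinate $i$ can have the same image only if $i\in T$, which has probability $k/r\leq\delta/D$. So the game is $\delta$-smooth.

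If we fix $T$ and the pairs outside $T$, a strategy for this game gives a strategy for the $k$-fold repetition with at least the same conditional probability of acceptance. This proves (g3). If the machine halts, we take
\[
m^p_{((a_i,b_i))_i}=\bigotimes_{i=1}^rP^{1,x_i}_{a_i}P^{2,y_i}_{b_i}.
\]
We define $m^q_b$ by the analogous tensor product, in which only the selected factor is kept for $i\in T$. By Theorem~\ref{t:mip}(a), these are projections that satisfy \eqref{e:system}. This proves (g2).

\emph{Step 3. The last assertion.} We follow the argument by which \cite{JNVWY} refutes Connes' embedding conjecture, using a moment hierarchy as in \cite{NPA}. Regard the unknowns as selfadjoint noncommuting variables, with the relations \eqref{e:system} and the relations stating that they are idempotent. For each $s\geq1$, consider the Hermitian linear functionals $\ell$ on the polynomials of degree at most $2s$ such that
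\[
\ell(1)=1,\qquad\ell(f^*f)\geq0,\qquad\ell(fg)=\ell(gf),\qquad\ell(fhg)=0,
\]
for all polynomials $f,g$ and all relations $h$, whenever the degrees permit. The existence of such a functional is decidable by Tarski's procedure.

For a variable $m$ and a word $w$ of length less than $s$, the relations give
\[
\ell(w^*w)-\ell(w^*m^2w)=\ell(w^*(1-m)^2w)\geq0.
\]
By induction and the Schwarz inequality, $|\ell(w)|\leq1$ for all words of length at most $s$. If such functionals exist for all $s$, a subsequence therefore converges to a tracial state. Its GNS representation gives a solution by projections in a tracial algebra. Conversely, such a solution provides a functional for every $s$.

Consequently, the machines for which no tracial algebra contains a solution by projections form a recursively enumerable set. By (g2), none of them halts. The set of all machines that do not halt is not recursively enumerable. So some machine that does not halt has a solution by projections in a tracial algebra.

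\emph{Step 4. Real solutions.} Taking traces of a solution by projections gives a real solution. Hence, if \eqref{e:system} has no real solution, which can be decided by linear algebra, the machine does not halt. In this case we output instead the game of one fixed machine found in Step~3. This ensures (g1) and preserves all the other properties. \qed

\end{document}
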